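# Sharp Hölder Exponents for Nonclosed Valued Relaxed Lipschitz Operators in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when a multivalued map $T$ on the Euclidean plane, relaxed Lipschitz with a negative constant with respect to a map $f$, can have nonclosed or nonbounded values. Let $f$ be $\beta$-Hölder and let $T$ be $\gamma$-Hölder for the Hausdorff distance. For all $\beta<1/2$ and $\gamma<1/(1+\beta)$, we construct such a pair in which no value of $T$ is closed. If $\beta>1/2$ or $\gamma>1/(1+\beta)$, the values are finite and partition the plane. They are bounded for all exponents. The boundary between the two regions is not decided. The construction shows that the exponents in the theorem of Johnson, Lindenstrauss, Preiss, and Schechtman on uniform quotient mappings of the plane cannot be improved.

**Keywords**—Variational inclusions, Relaxed Lipschitz operators, Nonclosed values, Uniform quotient mappings, Hölder continuity.

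## 1. INTRODUCTION

In 1996, Verma [1] studied variational inequalities governed by a multivalued map $T$ which is relaxed Lipschitz with respect to a single-valued map $f$. Ahmad and Ansari [2] passed to variational inclusions and proposed an algorithm intended for operators with nonclosed and nonbounded values. Their Lipschitz condition compares every point of $T(x_1)$ with every point of $T(x_2)$, and the choice $x_1=x_2$ shows that it makes $T$ single-valued. In this paper, we determine, for the plane and a negative relaxed Lipschitz constant, how much Hölder regularity must be given up before the intended operators exist.

The question leads to uniform quotient mappings, that is, uniformly continuous surjections $F$ whose fibres $F^{-1}(x)$ depend uniformly continuously on $x$ in the Hausdorff distance. Bates *et al.* [3] proved that a continuous co-Lipschitz map of the plane has discrete fibres. Johnson, Lindenstrauss, Preiss, and Schechtman [4] proved that a uniform quotient mapping of the plane has finite fibres if its modulus of continuity is $o(\sqrt\rho)$, and also under a condition linking its two moduli. For $\beta$-Hölder $F$ and $\gamma$-Hölder $F^{-1}$, these conditions become
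$$\beta>\frac12\qquad\text{or}\qquad\gamma>\frac1{1+\beta}.\tag{1.1}$$
They also gave an example, with moduli of power type, which collapses a segment. Maleva [5] bounded the size of the fibres in the Lipschitz case.

Our main result, Theorem 4.1, gives for all $\beta<1/2$ and $\gamma<1/(1+\beta)$ a map with these exponents whose every fibre contains a nondegenerate continuum. To our knowledge, neither threshold in (1.1) was known to be sharp. The example yields an operator with no closed value, for which the iterates of [2] can converge to a pair that is not a solution. Open maps of the plane with nondegenerate fibres go back to Anderson [6], and the idea of alternating zigzags comes from Lewis and Walsh [7]. The optimal exponents come from two quantitative steps, Lemmas 3.2 and 3.3.

In the other direction, [4,5] do not apply directly to our operators, because the values of $T$ are not assumed to cover the plane. Theorem 5.1 shows that under (1.1) they are finite and do cover it.

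## 2. PRELIMINARIES

Let $\mathrm H=\mathbb R^2$, with the Euclidean inner product and norm, and let $2^{\mathrm H}$ be the family of its nonempty subsets. Let $T:\mathrm H\to2^{\mathrm H}$ and $f,g:\mathrm H\to\mathrm H$, and let $\varphi$ be proper, convex, and lower semicontinuous. The inclusion of [2] asks for $x\in\mathrm H$ and $w\in T(x)$ such that
$$f(w)-g(x)\in\partial\varphi(g(x)).\tag{2.1}$$
The algorithm of [2], with parameter $\alpha>0$, is
$$x_{n+1}=x_n-g(x_n)+(I+\alpha\partial\varphi)^{-1}\big(g(x_n)-\alpha(g(x_n)-f(w_n))\big),\qquad w_n\in T(x_n).\tag{2.2}$$

For nonempty sets $A$ and $B$, put
$$\operatorname{haus}(A,B)=\sup_y|\operatorname{dist}(y,A)-\operatorname{dist}(y,B)|.$$
This quantity depends only on the closures of $A$ and $B$.

**Definition 2.1.** Let $\omega_f(\rho)$ and $\omega_T(\rho)$ be the suprema of $\|f(x)-f(x')\|$ and $\operatorname{haus}(T(x),T(x'))$ over $\|x-x'\|\le\rho$. Either map is *uniformly continuous* if its modulus tends to $0$ with $\rho$. It is *$\beta$-Hölder*, for $0<\beta\le1$, if its modulus is $O(\rho^\beta)$ as $\rho\to0$.

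**Definition 2.2.** (See [1,2].) $T$ is *relaxed Lipschitz with respect to $f$*, with constant $k\le0$, if
$$\langle f(w)-f(w'),x-x'\rangle\le k\|x-x'\|^2,\qquad\forall\,x,x'\in\mathrm H,\quad w\in T(x),\quad w'\in T(x').$$

We use two classical theorems. By Hadamard's theorem, a smooth self-map of $\mathrm H$ whose derivative has a uniformly bounded inverse is a diffeomorphism. By Stoïlow's theorem [8], a continuous, open, proper map between plane domains with finite fibres has degree $d\ne0$, and its fibres have at most $|d|$ points.

## 3. ITERATIVE CONSTRUCTION

In this section, we first build a family of curves by composing noninjective zigzag maps, and show that the curves depend on their parameter in an almost Lipschitz way. We then make the maps injective by very small displacements.

Fix $b>2$ and put
$$\delta_j=e^{-j^3},\qquad M_j=\delta_{j-1}/\delta_j,\qquad d_j=\delta_j^{\,b}.$$
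The letter $C$ denotes constants depending only on $b$. The construction starts at a large index $j_0$, depending only on $b$, and inequalities valid for all large $j$ are used freely. In particular, every positive power of $M_j$ dominates $C^j$.

Let $\eta(\tau)=c\exp(-1/(\tau(\frac14-\tau)))$ on $(0,\frac14)$ and $\eta=0$ elsewhere, with $\int\eta=1$. Define $\zeta$ and $\chi$ by $\zeta(0)=\chi(0)=0$ and by the $1$-periodic derivatives
$$\zeta'(\tau)=\eta(\tau)-\eta(\tau-\tfrac12),\qquad\chi'(\tau)=\tfrac12\eta(\tau-\tfrac14)+\tfrac12\eta(\tau-\tfrac34),\qquad0\le\tau\le1.$$
Then $0\le\zeta\le1$, and $\zeta$ takes both values $0$ and $1$ on every closed interval of length $3/4$. Also $\chi'\ge0$, $|\chi(\tau)-\tau|\le1$, and $\zeta'\chi'=0$.

With $s=\tau(\frac14-\tau)$, we have $|\eta'|\le\eta/s^2$ on $(0,\frac14)$. Separating the cases $1/s\le|\log\varepsilon|$ and $1/s>|\log\varepsilon|$, we obtain, for $a=|\zeta'|$ or $a=\chi'$,
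$$|a'|\le C(\log\varepsilon)^2(a+\varepsilon),\qquad0<\varepsilon\le e^{-2}.\tag{3.1}$$
Thus $\log(a+\delta_j^2)$ is $Cj^6$-Lipschitz, and
$$a(\tau)\ge3\delta_j^2\ \text{ and }\ |\tau'-\tau|\le j^{-7}\quad\Longrightarrow\quad a(\tau')\ge a(\tau)/3.\tag{3.2}$$

Let $\sigma(u,v)=(v,u)$, and define
$$S_j(u,v)=\big(v+\delta_{j-1}\zeta(u/\delta_j),\ \delta_j\chi(u/\delta_j)\big),\qquad\text{so that}\quad DS_j=\begin{pmatrix}M_j\zeta'&1\\ \chi'&0\end{pmatrix}.$$
For $j_0\le l\le n$, put $S_{l,n}=S_{l+1}\circ\cdots\circ S_n$, with $S_{n,n}=I$. Then
$$\|DS_{l,n}\|\le C^n\delta_l/\delta_n.\tag{3.3}$$
For $x\in\mathrm H$, define a segment and a curve by
$$I_n(x)=\sigma^nx+[0,\delta_n]\times\{0\},\qquad K_{l,n}(x)=S_{l,n}(I_n(x)).$$

**Lemma 3.1.** *Let $j_0\le j\le n$ and $\sigma^jx=(a_1,a_2)$. Then $K_{j,n}(x)$ lies in the strip $|v-a_2|\le3\delta_{j+1}$. Its projection on the first axis is an interval whose endpoints are within $3\delta_{j+2}$ of $a_1$ and $a_1+\delta_j$.*

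**Proof.** This is clear for $j=n$. Assume it for $j+1$. Every $(u,v)\in K_{j+1,n}(x)$ then satisfies $|u-a_2|\le2\delta_{j+1}$ and $|v-a_1|\le3\delta_{j+2}$. Moreover, $u/\delta_{j+1}$ ranges over an interval of length at least $3/4$, on which $\zeta$ attains $0$ and $1$. Applying $S_{j+1}$ gives the assertion for $j$. ∎

The next lemma replaces the constant $e^{O(n^3)}$ given by (3.3) with $e^{O(n^2)}$. The reason is that the fast points of the curve move along segments which the curve already covers.

**Lemma 3.2.** *For $j_0\le l\le n$ and all $x,x'\in\mathrm H$,*
$$\operatorname{haus}(K_{l,n}(x),K_{l,n}(x'))\le e^{Cn^2}\|x-x'\|.$$

**Proof.** Fix $y\in\mathrm H$. The function $x\mapsto\operatorname{dist}(y,K_{l,n}(x))$ is Lipschitz, so it suffices to bound its gradient at a point $x$ where it is differentiable and positive. Let $\xi_n$ minimize $G(\xi)=\|S_{l,n}(\xi)-y\|$ on $I_n(x)$. Our function is touched from above at $x$ by $x'\mapsto G(\xi_n+\sigma^n(x'-x))$. Hence it suffices to prove
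$$\|\nabla G(\xi_n)\|\le e^{Cn^2}.\tag{3.4}$$
Write $\xi_j=S_{j,n}(\xi_n)=(u_j,v_j)$ and $\tau_j=u_j/\delta_j$.

*Step 1: reduction to one coordinate.* If $M_j|\zeta'(\tau_j)|\le1$ for all $l<j\le n$, the gradient is at most $C^n$. Otherwise, let $i$ be the least such index with $M_i|\zeta'(\tau_i)|>1$. Then $\chi$ is constant near $\tau_i$, so $S_i$ maps a neighbourhood of $\xi_i$ into the horizontal line $\Lambda$ through $\xi_{i-1}$.

Let $\psi_j$ be the first coordinate of $S_{i-1,j}$. Near $\xi_n$ we have $G=G_0\circ\psi_n$, where
$$G_0(u)=\|S_{l,i-1}(u,v_{i-1})-y\|.$$
The minimality of $i$ gives $|G_0'(u_{i-1})|\le C^n$. If this derivative vanishes, (3.4) holds. Otherwise, the minimality of $\xi_n$ implies that
$$K_{i-1,n}(x)\text{ contains no neighbourhood of }\xi_{i-1}\text{ in }\Lambda.\tag{3.5}$$
Put $A_j=\partial_u\psi_j(\xi_j)$, so that $A_{i-1}=1$, and put $A_{i-2}=0$. By the chain rule,
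$$\partial_v\psi_j(\xi_j)=A_{j-1},\qquad A_j=M_j\zeta'(\tau_j)A_{j-1}+\chi'(\tau_j)A_{j-2}.\tag{3.6}$$
We shall show that
$$|A_{j+1}|\le CM_{j+1}+C^j(1+|A_j|+|A_{j-1}|),\qquad i\le j<n.\tag{3.7}$$
Since $|A_i|\le CM_i$ and $M_n\le e^{3n^2}$, this gives (3.4).

*Step 2: the derivatives of $\psi_j$ vary slowly.* Let $Q$ be the axis-parallel square with centre $\xi_j$ and half-side $\theta\delta_j$, where $\theta=C_0^{-j}$. For $\xi\in Q$ and $i\le h\le j$, let $\tau_h(\xi)$ be the first coordinate of $S_{h,j}(\xi)$ divided by $\delta_h$. By (3.3), we can fix the constant $C_0$ so that $\theta\le j^{-7}$ and each $\tau_h(\xi)$ varies by at most $j^{-7}$ on $Q$. By (3.2), $\zeta'(\tau_i(\xi))$ does not vanish on $Q$, and hence
$$S_{i-1,j}(Q)\subset\Lambda.\tag{3.8}$$

The recursion (3.6) holds at every point of $Q$. Since $\zeta'\chi'=0$, a nonzero partial derivative of $\psi_j$ is a single product of factors $M_h\zeta'(\tau_h)$ or $\chi'(\tau_h)$, with distinct indices $h$. If one of the numbers $|\zeta'(\tau_h)|$ or $\chi'(\tau_h)$ occurring in it is below $3\delta_j^2$, the product has modulus at most $C^j\delta_j<1$.

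Suppose, then, that a partial derivative has modulus $B\ge1$ at some point of $Q$. By (3.2), none of its factors vanishes on $Q$. The same product therefore represents it throughout $Q$, with constant sign and modulus at least $3^{-j}B$. In particular,
$$\sup_Q|\partial_v\psi_j|\le1+3^j|A_{j-1}|.\tag{3.9}$$

*Step 3: a crossing argument.* Put $s=M_{j+1}|\zeta'(\tau_{j+1})|$. If $s\le1$ or $|A_j|<1$, then (3.7) follows from (3.6). Assume $s>1$ and $|A_j|\ge1$, so that $|A_{j+1}|=s|A_j|$.

By (3.2), both $\zeta(\tau_{j+1})$ and $1-\zeta(\tau_{j+1})$ are at least $s/(3j^7M_{j+1})$. Since $u_j=v_{j+1}+\delta_j\zeta(\tau_{j+1})$, Lemma 3.1 shows that the distance from $u_j$ to each endpoint of the projection of $K_{j,n}(x)$ is at least
$$\frac{s\delta_{j+1}}{3j^7}-6\delta_{j+2}\ \ge\ \frac{s\delta_{j+1}}{4j^7}\ \ge\ \lambda:=\frac{\theta s\delta_{j+1}}{\max|\zeta'|}.$$
Here we used $\max|\zeta'|\ge4$. Note that $\lambda\le\theta\delta_j$ and $6\delta_{j+1}\le\theta\delta_j$. Hence $K_{j,n}(x)$ contains a path joining the two vertical sides of the rectangle
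$$[u_j-\lambda,u_j+\lambda]\times[v_j-6\delta_{j+1},v_j+6\delta_{j+1}]\subset Q$$
and lying in that rectangle. Suppose that
$$3^{-j}|A_j|\lambda>6\delta_{j+1}(1+3^j|A_{j-1}|).$$
By Step 2, $\psi_j-u_{i-1}$ is then positive on one vertical side and negative on the other. By (3.8), the image of the path under $S_{i-1,j}$ contradicts (3.5). So the displayed inequality fails, which gives $s|A_j|\le C^j(1+|A_{j-1}|)$. This proves (3.7). ∎

**Lemma 3.3.** *There are smooth diffeomorphisms $\Psi_j$ of $\mathrm H$, $j\ge j_0$, with $\Psi_{j_0}=I$, such that*
$$\|D\Psi_j\|\le C^j/\delta_j,\qquad\|D\Psi_j^{-1}\|\le j\delta_{j-1}/d_j,\tag{3.10}$$
*and, for $j>j_0$,*
$$\|\Psi_j-\Psi_{j-1}\circ S_j\|_\infty\le d_j.\tag{3.11}$$

**Proof.** Consider the vector fields $P_j=(\partial_u\Psi_j)\circ\Psi_j^{-1}$ and $R_j=(\partial_v\Psi_j)\circ\Psi_j^{-1}$. We add to the induction the pointwise bounds
$$\|DP_j\|\le\frac{j^7}{d_j}\|P_j\|,\qquad\|DR_j\|\le\frac{j^7}{d_j}\|R_j\|.\tag{3.12}$$
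Both (3.10) and (3.12) hold for $j_0$. Assume them for $j-1$. Write $\Psi,P,R$ for the objects with index $j-1$, and put
$$\rho=d_{j-1}/(j-1)^7,\qquad\mu=d_j/\delta_j.$$
Then $d_j\le\rho/10$, and because $b>2$,
$$\mu\|D\Psi^{-1}\|\le jM_j^{2-b}\le\tfrac12.\tag{3.13}$$

*Step 1: definition of $\Psi_j$.* Let $\nu$ be the unit normal to $P$ with $\langle R,\nu\rangle>0$. It is $\rho^{-1}$-Lipschitz by (3.12). Mollifying it at radius $\rho/10$ gives a smooth field $V$ with
$$\|V\|\le1,\qquad\langle V,\nu\rangle\ge\tfrac9{10},\qquad\|DV\|\le\rho^{-1},\qquad\|D^2V\|\le C\rho^{-2}.$$
Let $\Theta_s$ be the flow of $V$. For $|s|\le d_j$, the matrices $D\Theta_s$ and their inverses have norm at most $2$. The derivatives of $D\Theta_s$ in time and in space are at most $C/\rho$. Define
$$\Psi_j(u,v)=\Theta_{d_j(\tau-\chi(\tau))}(y),\qquad\text{where }\tau=u/\delta_j,\quad y=\Psi(S_j(u,v)).$$
Then (3.11) holds. Let $J=D\Theta_{d_j(\tau-\chi(\tau))}(y)$. Since a flow preserves its own field,
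$$\partial_v\Psi_j=JP,\qquad\partial_u\Psi_j=JU,\qquad U=M_j\zeta'P+\chi'(R-\mu V)+\mu V,\tag{3.14}$$
where the fields are evaluated at $y$.

By (3.13), $\langle R,\nu\rangle=\operatorname{dist}(R,\mathbb RP)\ge2\mu$. Hence $\langle U,\nu\rangle\ge9\mu/10$. At most one of the first two terms of $U$ is nonzero, so
$$M_j|\zeta'|\,\|P\|+\chi'\|R\|+\mu\le C\|U\|.\tag{3.15}$$
Also, (3.14) gives $\sup\|D\Psi_j\|\le CM_j\sup\|D\Psi\|$, which yields the first bound in (3.10).

*Step 2: the inverse.* Let $z=a_1U+a_2P$. Taking the inner product with $\nu$ gives $|a_1|\le2\|z\|/\mu$. Moreover,
$$z-a_1\mu(1-\chi')V=(a_1M_j\zeta'+a_2)P+a_1\chi'R,$$
and the left side has norm at most $C\|z\|$. By (3.13), $|a_1M_j\zeta'+a_2|\le C\|z\|/\mu$, and so $|a_2|\le CM_j\|z\|/\mu$. Therefore
$$\|(D\Psi_j)^{-1}\|\le CM_j/\mu\le j\delta_{j-1}/d_j.$$
Hadamard's theorem shows that $\Psi_j$ is a diffeomorphism.

*Step 3: proof of (3.12).* Regard $\tau$, $y$, and $J$ as functions of $w=\Psi_j(u,v)$. The bound on $a_1$ gives $\|\nabla\tau\|\le C/d_j$. Since $y=\Theta_{-d_j(\tau-\chi(\tau))}(w)$, we get $\|Dy\|\le C$, and then $\|DJ\|\le C/\rho$. This proves (3.12) for $R_j=JP(y)$.

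By (3.15) and the induction hypothesis, the derivative of $U$ with respect to $y$ is at most $C\|U\|/\rho$. For the derivative with respect to $\tau$, apply (3.1) with $\varepsilon=d_j^2$. Since
$$d_j^2(M_j\|P\|+\|R\|)\le C^jd_j^2/\delta_j\le\mu,$$
(3.15) gives $\|\partial_\tau U\|\le Cj^6\|U\|$. Hence $P_j=JU$ satisfies
$$\|DP_j\|\le C\Big(\frac{j^6}{d_j}+\frac1\rho\Big)\|P_j\|\le\frac{j^7}{d_j}\|P_j\|.$$
This closes the induction. ∎

## 4. SHARPNESS THEOREM

We now combine the three lemmas to obtain the main result.

**Theorem 4.1.** *Let $0<\beta<1/2$ and $0<\gamma<1/(1+\beta)$.*

(i) *There is a $\beta$-Hölder surjection $F:\mathbb R^2\to\mathbb R^2$ such that $x\mapsto F^{-1}(x)$ is $\gamma$-Hölder and every fibre contains a nondegenerate continuum.*

(ii) *There are a $\beta$-Hölder $f$ and a $\gamma$-Hölder $T$ on $\mathbb R^2$ such that $T$ is relaxed Lipschitz with respect to $f$ with $k=-1$, and no value of $T$ is closed.*

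**Proof.** Choose $b$ with $2<b<1/\beta$ and $\gamma<b/(b+1)$. Put $F_j=\sigma^j\circ\Psi_j^{-1}$. If $w=\Psi_j(\xi)$, then (3.11) and (3.13) give $\|\Psi_{j-1}^{-1}(w)-S_j\xi\|\le\delta_j/2$. Also $\|S_j\xi-\sigma\xi\|\le\delta_{j-1}+\delta_j$. Thus $\|F_j-F_{j-1}\|_\infty\le2\delta_{j-1}$, and $F_j$ converges uniformly to a map $F$ with
$$\|F-F_j\|_\infty\le3\delta_j.\tag{4.1}$$
Summing (3.11), we also have
$$\|\Psi_n-\Psi_l\circ S_{l,n}\|_\infty\le2d_{l+1},\qquad j_0\le l\le n.\tag{4.2}$$

*Regularity of $F$.* If $d_{j+1}<\|w-w'\|\le d_j$, then (3.10) and (4.1) give
$$\|F(w)-F(w')\|\le6\delta_j+j\delta_{j-1}=\|w-w'\|^{1/b+o(1)}\qquad(j\to\infty).$$
So $F$ is $\beta$-Hölder.

*The fibres.* Fix $x$. By Lemma 3.1 and (4.2) with $l=j_0$, the continua $\Psi_n(I_n(x))$ lie in a bounded set and have diameter at least $\delta_{j_0}/2$. On the $n$th of them, $\|F-x\|\le4\delta_n$. A subsequence converges in the Hausdorff distance to a nondegenerate continuum contained in $F^{-1}(x)$.

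*Regularity of $F^{-1}$.* Suppose $\|F(w)-x'\|\le\varepsilon$, where $\varepsilon$ is small. Let $n$ and $l$ be the least integers with $8\delta_n\le\varepsilon$ and $\delta_l\le\varepsilon^{1/(b+1)}$. Then $j_0\le l\le n$, and as $\varepsilon\to0$,
$$\delta_l=\varepsilon^{1/(b+1)+o(1)},\qquad e^{Cn^2}=\varepsilon^{-o(1)}.$$
Put $\xi=\Psi_n^{-1}(w)$ and $x=F_n(w)$. Then $\xi\in I_n(x)$ and $\|x-x'\|\le2\varepsilon$. By Lemma 3.2, there is $\xi'\in I_n(x')$ with
$$\|S_{l,n}\xi-S_{l,n}\xi'\|\le2\varepsilon e^{Cn^2}.$$
The point $w'=\Psi_n(\xi')$ satisfies $\|F(w')-x'\|\le4\delta_n\le\varepsilon/2$. By (3.10) and (4.2),
$$\|w-w'\|\le4\delta_l^{\,b}+2C^l\delta_l^{-1}\varepsilon e^{Cn^2}\le\varepsilon^{b/(b+1)-o(1)}\le\varepsilon^\gamma.$$
The smallness required of $\varepsilon$ does not depend on $w$ or $x'$. Repeating the argument with $\varepsilon/2,\varepsilon/4,\dots$, we reach a point of $F^{-1}(x')$ within $\varepsilon^\gamma/(1-2^{-\gamma})$ of $w$. This proves (i).

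For (ii), put $f=-F$, and obtain $T(x)$ from $F^{-1}(x)$ by deleting one nonisolated point. Then $T(x)$ is not closed, and its closure is $F^{-1}(x)$, so $T$ is $\gamma$-Hölder. Since $f(w)=-x$ on $T(x)$, Definition 2.2 holds with $k=-1$. ∎

**Remark 4.1.** For this pair, take $g=I$, $\varphi=0$, and $\alpha=1/4$. Then (2.2) gives $x_n=2^{-n}x_0$. Let $w^*$ be the point deleted from $F^{-1}(0)$. We can choose $w_n\in T(x_n)$ with $\|w_n-w^*\|=O(2^{-n\gamma})$. Both sequences converge geometrically, but $(0,w^*)$ does not solve (2.1), because $w^*\notin T(0)$.

## 5. FINITENESS THEOREM

We now show that neither threshold in Theorem 4.1(ii) can be raised.

**Theorem 5.1.** *Let $f:\mathbb R^2\to\mathbb R^2$ and $T:\mathbb R^2\to2^{\mathbb R^2}$ be uniformly continuous, and let $T$ be relaxed Lipschitz with respect to $f$ with $k<0$.*

(i) *Every value of $T$ is bounded.*

(ii) *If $f$ is $\beta$-Hölder, $T$ is $\gamma$-Hölder, and (1.1) holds, then the values of $T$ are finite and partition $\mathbb R^2$.*

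(iii) *If $\omega_f(\rho)\le t\rho$ and $\omega_T(\rho)\le m\rho$ for all $\rho$, then each value has at most $mt/|k|$ points.*

The proof requires two lemmas. The single-valuedness argument in the first is well known for monotone operators; see [9].

**Lemma 5.1.** *There is $F:\mathrm H\to\mathrm H$ with $\omega_F\le\omega_f/|k|$ and $F(w)=x$ for all $x$ and all $w\in\overline{T(x)}$.*

**Proof.** Let $w,w'\in T(x)$ and $e\in\mathrm H$. Choose $w_s\in T(x+se)$ with $w_s\to w$ as $s\downarrow0$. Definition 2.2 gives $\langle f(w_s)-f(w'),e\rangle\le0$. Since $e$ is arbitrary, $f(w)=f(w')$. Thus $A=f\circ T$ is single-valued and continuous, and $\|A(x)-A(x')\|\ge|k|\,\|x-x'\|$. Its range is closed, and it is open by invariance of domain. So $A$ is onto, and we take $F=A^{-1}\circ f$. ∎

We may therefore replace each value by its closure. Then $X=\bigcup_xT(x)$ is closed, and $F|_X$ is an open map with fibres $T(x)$.

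Given $w\in T(x)$, a unit vector $e$, and $\varepsilon>0$, define an *$\varepsilon$-lift* $p:[0,\infty)\to\mathrm H$ as follows. Put $p(0)=w$, let $p((n+1)\varepsilon)$ be a point of $T(x+(n+1)\varepsilon e)$ nearest to $p(n\varepsilon)$, and interpolate linearly. With $E=\varepsilon+\omega_F(\omega_T(\varepsilon))$, we have
$$\|F(p(s))-x-se\|\le E,\tag{5.1}$$
$$\|p(s)-w\|\le s\,\omega_T(\varepsilon)/\varepsilon,\tag{5.2}$$
$$\operatorname{dist}(p(s),T(x))\le\omega_T(s)+\omega_T(\varepsilon).\tag{5.3}$$
Fix unit vectors $e_1,e_2,e_3$ at mutual angles $2\pi/3$.

**Lemma 5.2.** *There is an integer $N$, depending only on $\omega_F$ and $\omega_T$, with the following property. Suppose that $\varepsilon=1$ or that $T(x)$ is bounded. Let $p_{ij}$ be an $\varepsilon$-lift from $w_i\in T(x)$ in direction $e_j$, for $1\le i\le n$ and $1\le j\le3$. If the $n$ sets $\bigcup_jp_{ij}([0,8E])$ are pairwise disjoint, then $n\le N$.*

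**Proof.** Put $L=1+\omega_F(1)+\omega_T(1)$. Both moduli are subadditive. So, by (5.2) or (5.3), all points $p_{ij}(s_0)$ lie in the disc of radius $Ls_0$ about $0$ when $s_0$ is large. Cover this disc by $N_1$ squares of diameter $s_0/(20L)$, where $N_1$ depends only on $L$. For large $s_0$, the oscillation of $F$ on each square is at most $s_0/8$.

Suppose $n>2N_1^3$. After relabelling, there are squares $Q_1,Q_2,Q_3$ with $p_{ij}(s_0)\in Q_j$ for $i,j\le3$. The cones
$$\Gamma_j=\{x+se_j+z:\ s>0,\ \|z\|\le s/4\}$$
are pairwise disjoint. By (5.1), $F$ maps both $Q_j$ and $p_{ij}([4E,s_0])$ into $\Gamma_j$.

Put $B_i=\bigcup_jp_{ij}([0,4E])$. We have $\|F-x\|\le5E$ on $B_i$, while $\|F-x\|\ge7E$ on the three squares and on every lift after time $8E$. Together with the hypothesis, this shows that $B_i$ misses the three squares and all $p_{hj}$ with $h\ne i$.

Let $s_{ij}\ge4E$ be the last time at which $p_{ij}$ lies in $B_i$, and put
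$$C_j=Q_j\cup\bigcup_{i\le3}p_{ij}((s_{ij},s_0]).$$
The six polygonal sets $B_i,C_j$ are connected and pairwise disjoint, and a segment of each $C_j$ ends on each $B_i$. Replacing each square by segments joining its three marked points gives a plane graph with a $K_{3,3}$ minor, which is impossible. So $N=2N_1^3$ works. ∎

**Proof of Theorem 5.1.** If $T(x)$ were unbounded, we could choose $N+1$ of its points as far apart as we wish. With $\varepsilon=1$, (5.2) would contradict Lemma 5.2. This proves (i).

*Finiteness.* The two estimates here follow the ideas of [4]. If $\gamma(1+\beta)>1$, then
$$E\,\omega_T(\varepsilon)/\varepsilon=O(\varepsilon^{\beta\gamma+\gamma-1})\to0\qquad(\varepsilon\to0).$$
By (5.2) and Lemma 5.2, $T(x)$ cannot contain $N+1$ distinct points.

Now let $\beta>1/2$. Each $T(x)$ has at most $N$ components. Otherwise, it splits into $N+1$ disjoint nonempty compact sets, and for small $\varepsilon$, lifts starting from these sets contradict Lemma 5.2 by (5.3).

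Suppose that $T(x_0)$ has more than $N$ points. Then there is $\ell>0$ such that, for all $x$ in a disc about $x_0$, the set $T(x)$ has $N+1$ points at mutual distances at least $\ell$. It therefore contains a continuum of diameter at least $\ell$. For small $\rho$, the disc contains at least $c\rho^{-2\beta}$ points at mutual distances greater than $\omega_F(2\rho)$, with $c>0$ fixed. The $\rho$-neighbourhoods of their values are disjoint, lie in a fixed bounded set, and each has area at least $\ell\rho$. Hence $\rho^{1-2\beta}$ stays bounded as $\rho\to0$, a contradiction.

*The values cover the plane.* We use a Baire category and cohomology argument in the spirit of Väisälä [10]. Suppose that $\partial X\ne\emptyset$. Let $Y_j$ consist of those $w\in\partial X$ for which no other point of $T(F(w))$ is at distance less than $1/j$ from $w$. These sets are closed, by continuity of $T$, and they cover $\partial X$. By Baire's theorem, there are $j$ and an open disc $O$ of diameter less than $1/j$, centred at some $w_0\in\partial X$, with $O\cap\partial X\subset Y_j$.

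Choose an open disc $V$ about $F(w_0)$ which misses $F(X\cap\partial O)$. Put
$$O'=O\cap F^{-1}(V),\qquad U=X\cap O',\qquad Y=\partial X\cap O'.$$
Then $F:U\to V$ is proper, open, and onto. It maps $Y$ homeomorphically onto a relatively closed set $Z$, and $U\cap F^{-1}(Z)=Y$. Each component of the open set $U\setminus Y$ is mapped properly onto a component $V_i$ of $V\setminus Z$, with nonzero degree by Stoïlow's theorem. Every $V_i$ arises in this way.

Interior points of $X$ accumulate at $w_0$. Otherwise $F|_X$ would be injective and open near $w_0$, and invariance of domain would make $w_0$ an interior point. Hence a component $G$ of $U\setminus Y$ and a component $W$ of $O'\setminus X$ lie in the same component of $O'$.

We use Alexander–Spanier cohomology with compact supports and integer coefficients. For a plane open set, $H_c^2$ is the free abelian group on its components. By exactness of
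$$H_c^1(Y)\to H_c^2(O'\setminus Y)\to H_c^2(O'),$$
some $a\in H_c^1(Y)$ has coboundary $[G]-[W]$. Its coboundary for the pair $(U,Y)$ is then $[G]$.

Write $a=F^*a'$ with $a'\in H_c^1(Z)$, and let $\sum c_i[V_i]$ be the coboundary of $a'$ for the pair $(V,Z)$. Exactness gives $\sum c_i=0$, and naturality gives $F^*\sum c_i[V_i]=[G]$. Since all the degrees are nonzero, the latter identity forces exactly one $c_i$ to be nonzero. This contradiction shows that $X=\mathrm H$. The values are disjoint by Lemma 5.1, so (ii) follows.

*The number of points.* Under the hypotheses of (iii), $F$ is now a proper open map of the whole plane, and we recover the bound of [5]. We have $\|w\|\le m\|F(w)\|+c_0$, where $c_0=\max\{\|z\|:z\in T(0)\}$. The image of the circle $\|w\|=\rho$ has length at most $2\pi\rho t/|k|$ and stays at distance at least $(\rho-c_0)/m$ from $0$. Letting $\rho\to\infty$ gives $|\deg F|\le mt/|k|$, and Stoïlow's theorem gives (iii). ∎

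**Remark 5.1.** For every positive integer $N$, equality holds in (iii) for $f(\rho e^{i\theta})=-\rho e^{iN\theta}$ and $T(x)=f^{-1}(-x)$, with $t=N$, $m=1$, and $k=-1$. The hypothesis $k<0$ cannot be dropped, since constant $f$ and constant $T$ satisfy Definition 2.2 with $k=0$, whatever the value of $T$ is.

**Remark 5.2.** Under the hypotheses of (ii), the failure in Remark 4.1 cannot occur. Suppose that $g$ is continuous and $x_n\to x$ in (2.2). Then $\{w_n\}$ is bounded, and each of its cluster points $w$ lies in the finite set $T(x)$. Passing to the limit in (2.2) shows that $(x,w)$ solves (2.1).

## REFERENCES

1. R.U. Verma, Iterative algorithms for variational inequalities and associated nonlinear equations involving relaxed Lipschitz operators, *Appl. Math. Lett.* **9** (4), 61–63, (1996).
2. R. Ahmad and Q.H. Ansari, An iterative algorithm for generalized nonlinear variational inclusions, *Appl. Math. Lett.* **13**, 23–26, (2000).
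3. S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* **9**, 1092–1127, (1999).
4. W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Uniform quotient mappings of the plane, *Michigan Math. J.* **47**, 15–31, (2000).
5. O. Maleva, Lipschitz quotient mappings with good ratio of constants, *Mathematika* **49**, 159–165, (2002).
6. R.D. Anderson, On monotone interior mappings in the plane, *Trans. Amer. Math. Soc.* **73**, 211–222, (1952).
7. W. Lewis and J.J. Walsh, A continuous decomposition of the plane into pseudo-arcs, *Houston J. Math.* **4**, 209–222, (1978).
8. G.T. Whyburn, *Topological Analysis*, Revised edition, Princeton University Press, Princeton, NJ, (1964).
9. P. Kenderov, Semi-continuity of set-valued monotone mappings, *Fund. Math.* **88**, 61–69, (1975).
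10. J. Väisälä, Discrete open mappings on manifolds, *Ann. Acad. Sci. Fenn. Ser. A I* **392**, 1–10, (1966).
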